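\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\centerline{\bf\Large A Multiscale Berman Inequality under Random Scaling}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

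\noindent{\bf Abstract}: We prove a comparison inequality for Gaussian vectors multiplied by independent non-negative factors. It holds for arbitrary laws of the factors and for all positive thresholds. Any positive semidefinite part of a covariance matrix may be removed from Berman's sum over pairs, at the cost of a truncated Fisher information. Removing nothing gives the inequalities of Hashorva and Weng with halved constants, while other choices can improve their exponents. For hierarchical covariances with iid factors, common high thresholds and a bounded expected number of exceedances, the new bound gives the distance from independence up to a constant factor. We deduce a spectral condition for Poisson limits of exceedances, whose exponent is sharp for bounded and for Weibull-type iid scaling.

\smallskip
\noindent{\bf Key words}: Berman's inequality; Random scaling; Fisher information; Poisson approximation; Hierarchical Gaussian field.

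\smallskip
\noindent{\bf AMS Classification}: Primary 60G15; Secondary 60G70, 60E15

\section{Introduction}
Many limit theorems for Gaussian extremes are proved by exchanging the given covariance matrix for a simpler one and bounding the error with Berman's inequality. The inequality rests on an identity of Plackett \cite{Pl}. Its standard forms can be found in Berman \cite{Be}, Leadbetter et al.\ \cite{LLR}, Piterbarg \cite{Pi} and Li and Shao \cite{LS}.

Let $\vk X,\vk Y$ be Gaussian vectors in $\mathbb R^n$ with $N(0,1)$ components and covariance matrices $\Lambda_k=(\lambda^{(k)}_{ij})$, $k=1,2$. Let $\vk S=(S_1,\dots,S_n)$ have non-negative components and be independent of $(\vk X,\vk Y)$. For $u_i,v_i\in(0,\infty]$ with $w=\min_i\min(u_i,v_i)<\infty$ put
$$\Delta=\PP(-v_i<S_iX_i\le u_i,\ i\le n)-\PP(-v_i<S_iY_i\le u_i,\ i\le n).$$
Conditioning on $\vk S$ in the Gaussian inequality gives
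\begin{equation}\label{old}
\Delta\le\frac2\pi\sum_{i<j}A_{ij}J_{ij}(\rho_{ij}),\qquad
J_{ij}(r)=\E\exp\Big(-\frac{w^2(S_i^{-2}+S_j^{-2})}{2(1+r)}\Big),
\end{equation}
where $A_{ij}=|\arcsin\lambda^{(1)}_{ij}-\arcsin\lambda^{(2)}_{ij}|$ and $\rho_{ij}=\max_k|\lambda^{(k)}_{ij}|$.

Hashorva and Weng \cite{HW} estimate the right side of \eqref{old} when the $S_i$ are independent copies of a random variable $S$, or are all equal to $S$. They assume either that $S$ has right endpoint $1$, with a power bound on its tail there, or that
\begin{equation}\label{weib}
\PP(S>u)\sim c_Bu^\alpha\exp(-Lu^p),\quad u\to\infty,\qquad c_B,L,p>0,\ \alpha\in\mathbb R.
\end{equation}
Set $\kappa=p/(p+2)$ and $T=(Lp)^{1-\kappa}/(2\kappa)$. For large $w$, their Theorems 2.1 and 2.3 give bounds of the form
\begin{equation}\label{HWb}
\Delta\le\cQ w^\gamma\sum_{i<j}A_{ij}\exp(-h_1(\rho_{ij}))
\end{equation}
with explicit constants and powers. Here $h_1$ is the member $\theta=1$ of the family
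\begin{equation}\label{h}
h_\theta(r)=
\begin{cases}
\dfrac{1+\theta}{1+\theta r}\,\dfrac{w^2}{2}&\text{in case (A): } S\le1,\\[2ex]
\dfrac{1+\theta}{(1+\theta r)^\kappa}\,Tw^{2\kappa}&\text{in case (B): \eqref{weib} holds and the $S_i$ are independent},\\[2ex]
\Big(\dfrac{1+\theta}{1+\theta r}\Big)^{\kappa}Tw^{2\kappa}&\text{in case (B$^*$): \eqref{weib} holds and the $S_i$ may be dependent}.
\end{cases}
\end{equation}

A sum over pairs behaves like a second moment. It can be dominated by rare configurations with very many exceedances, and then it is large although $\Delta$ is small. Our main result, Theorem \ref{main}, addresses this loss. For independent $S_i$ with arbitrary laws, it allows any positive semidefinite part of $\Lambda_k$ to be taken out of the sum over pairs. That part is cut into layers, and its cost is a sum of $n$ expectations involving a single Brownian motion. Dependent factors are covered by conditioning. There are three consequences.
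\begin{itemize}
\item Taking nothing out gives \eqref{old}, and hence the bounds of \cite{HW}, with half the constant.
\item For the part taken out, the exponent $h_\theta$ is available for every $\theta\in(0,1]$ (Corollary \ref{explicit}). For instance, let $\vk X$ consist of independent blocks of size $n^\delta$ with correlation $\rho>0$ inside each block. In case (B), at the level of the maximum, \eqref{HWb} permits a comparison with independence for $\delta<2(1+\rho)^{-\kappa}-1$. We obtain the larger range $\delta<1-\kappa\rho$, and the comparison fails for $\delta>1-\kappa\rho$.
\item The new bound is attained up to a constant factor, whatever the law of $S$, when $\Lambda_1$ is hierarchical and $\Lambda_2=\Id$ (Theorem \ref{conv}). Here the factors are iid, the thresholds are common and high, and the expected number of exceedances is bounded.
\end{itemize}

Limit theorems for scaled stationary sequences were proved in \cite{HPW,HW2} under Berman's condition on the correlations or a stronger one. Later comparison inequalities treat order statistics \cite{DHJL}, or bound the error on rectangles by a multiple of $\max_{i,j}|\lambda_{ij}^{(1)}-\lambda^{(2)}_{ij}|\ln n$ when the correlations stay away from $\pm1$ \cite{CCKK}. These bounds are entrywise. For particular unscaled fields it is well known that truncation repairs the second moment method; see \cite{BK,Ki,KS} for fields on trees and \cite{HJPQ} for a sparsely equicorrelated field. In particular, for unscaled trees the threshold in Theorem \ref{poi} is the classical one. Our inequality carries out such a truncation for every covariance matrix and every scaling law.

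The proof borrows three further ideas. Decoupling a Gaussian vector by a matrix inequality is the principle of the Brascamp--Lieb inequality in the form of Chen et al.\ \cite{CDP}. Brownian martingales are used in a similar way by Lehec \cite{Le} and Eldan \cite{El}. Stopping when the accumulated information reaches a fixed level is familiar from Hellinger process bounds on the variation distance \cite[Ch.~V]{JS}.

The inequalities are stated in Section 2. Section 3 applies them to triangular arrays and to stationary sequences, and Section 4 contains the proofs.

\section{Main Results}
We write $\preceq$ for the positive semidefinite order. A \emph{layering} $\cP$ of a correlation matrix $\Lambda$ is a representation
$$\Lambda=C+\int_0^\infty P_t\,dt,\qquad C=(c_{ij})\succeq0,\qquad 0\preceq P_{t'}\preceq P_t\preceq\Id\quad(0<t<t'),$$
with $P_t=0$ for large $t$. Only the diagonals of the layers $P_t$ enter our bounds, through
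$$\varrho_i(t)=1-\int_0^t(P_s)_{ii}\,ds,\qquad \cT_i=\{t>0:\ 0<(P_t)_{ii}<1\}.$$
Thus $\varrho_i(t)$ is the variance left in coordinate $i$ when the layers below $t$ are removed. Two layerings always exist. The \emph{trivial} one has $C=\Lambda$ and $P_t=0$. The \emph{spectral} one has $C=0$, and $P_t$ is the orthogonal projection onto the span of the eigenvectors with eigenvalue greater than $t$. For the spectral layering $\varrho_i(t)=((\Lambda-t\,\Id)_+)_{ii}$, and $\cT_i$ lies between the extreme eigenvalues of $\Lambda$.

Let $\xi$ be an $N(0,1)$ variable and $B$ a standard Brownian motion, both independent of the factors. The scaling enters through
$$q_i(x)=\PP(S_ix\notin(-v_i,u_i]),\qquad \mu_i=\E q_i(\xi),\qquad Q_i(r,x)=\E q_i(x+\sqrt{1-r}\,\xi),\quad 0\le r\le1.$$
Since $q_i(x)\to0$ as $x\to0$, we have $0<Q_i(r,x)<1$ whenever $\mu_i>0$ and $r<1$. In that case put
$$\cI_i(r,x)=\frac{(\partial_xQ_i(r,x))^2}{Q_i(r,x)(1-Q_i(r,x))},$$
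and put $\cI_i=0$ if $\mu_i=0$. This is the Fisher information about $x$ in a Bernoulli variable with mean $Q_i(r,x)$. The \emph{cost} of the layering is
\begin{equation}\label{cost}
\cR(\cP)=\sum_{i=1}^n\cR_i,\qquad
\cR_i=\E\Big[q_i(B_1)\min\Big(1,\int_{\cT_i}\cI_i\big(\varrho_i(t),B_{\varrho_i(t)}\big)\,dt\Big)\Big].
\end{equation}
Finally, $N_{\vk X}$ denotes the number of $i$ with $S_iX_i\notin(-v_i,u_i]$, and $\dtv(N,N')=\sup_D|\PP(N\in D)-\PP(N'\in D)|$.

\begin{theo}\label{main}
Let $S_1,\dots,S_n$ be independent, with arbitrary laws on $[0,\infty)$. For $k=1,2$ let $\cP_k$ be a layering of $\Lambda_k$ with first term $C_k=(c^{(k)}_{ij})$. Then for all positive thresholds
\begin{equation}\label{new}
|\Delta|\le\cB+3\cR(\cP_1)+3\cR(\cP_2),\qquad
\cB=\frac1\pi\sum_{i<j}\bigg|\int_{c^{(2)}_{ij}}^{c^{(1)}_{ij}}\frac{J_{ij}(|r|)}{\sqrt{1-r^2}}\,dr\bigg|.
\end{equation}
If $C_1$ and $C_2$ agree off the diagonal, then moreover $\dtv(N_{\vk X},N_{\vk Y})\le3\cR(\cP_1)+3\cR(\cP_2)$.
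\end{theo}

The trivial layering has cost zero, and $J_{ij}$ is non-decreasing. So with two trivial layerings the bound \eqref{new} is at most half of \eqref{old}. Constants are independent random variables, so the theorem also applies conditionally on an arbitrary $\vk S$.

Next we show that the cost \eqref{cost} has the right order. Call a layering \emph{hierarchical} if $C=0$ and every non-zero $P_t$ is the matrix that averages over the blocks of a partition of $\{1,\dots,n\}$ into blocks of a common size $m(t)$. By monotonicity the partitions become coarser as $t$ grows. This class includes equicorrelated blocks, generalised random energy models and Gaussian branching random walks on regular trees.

\begin{theo}\label{conv}
Let $\cP$ be a hierarchical layering of $\Lambda_1$ and let $\Lambda_2=\Id$. Suppose that the $S_i$ are iid with an arbitrary law on $[0,\infty)$, that $u_i,v_i$ do not depend on $i$, and that $\mu_1\le1/4$. Then, with $\nu=n\mu_1$,
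$$\frac{4^{-\nu-2}}{\nu+9}\,\cR(\cP)\le\Delta\le\dtv(N_{\vk X},N_{\vk Y})\le3\cR(\cP).$$
\end{theo}

In the models of \cite{HW} the cost has an explicit bound. Below, a superscript $(k)$ refers to $\cP_k$, and a supremum over the empty set is $0$.

\begin{korr}\label{explicit}
Let each $S_i$ have the law of $S$, and assume one of the cases of \eqref{h}. In cases {\rm(A)} and {\rm(B$^*$)} the dependence between the $S_i$ is arbitrary. For every $\theta\in(0,1]$ there are $\cQ,\gamma$, depending only on $\theta$ and the law of $S$, such that for all $n$, all layerings $\cP_1,\cP_2$ and all thresholds with $w\ge1$
\begin{equation}\label{expl}
|\Delta|\le\cB+\cQ w^\gamma\sum_{k=1}^2\sum_{i=1}^n\ \sup_{t\in\cT_i^{(k)}}\Big(\frac{t}{1-c_{ii}^{(k)}}\Big)^{\theta}\exp\big(-h_\theta(\varrho^{(k)}_i(t))\big).
\end{equation}
\end{korr}

\noindent{\bf Remarks}: a) For $\Lambda_2=\Id$ and the spectral layering of $\Lambda_1$, \eqref{expl} reads
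$$|\Delta|\le\cQ w^\gamma\sum_{i=1}^n\sup_{t\in\cT_i}t^\theta\exp(-h_\theta(\varrho_i(t))).$$
For $\theta=1$ this has the shape of \eqref{HWb}, with a spectral level $t$ in place of a row sum. Smaller values of $\theta$ reduce the weight of large clusters. We have not optimised $\gamma$.

b) If $n$ is a power of $2$, every non-increasing function with values in $\{1,\frac12,\frac14,\dots,\frac1n,0\}$ and integral $1$ occurs as $t\mapsto(P_t)_{ii}$ for some hierarchical layering. For these profiles, in the setting of Theorem \ref{conv} with $\nu$ bounded, no bound that uses only the diagonals of the layers can beat $\cR$ by more than a constant factor. We claim no lower bound for non-hierarchical matrices, and the spectral layering need not be the best choice in \eqref{new}.

\section{Applications}
In this section the $S_i$ are iid copies of $S\ge0$ with $\PP(S>0)>0$. They are independent of a triangular array of $N(0,1)$ variables $X_{n,i}$, $i\le n$, whose $n$th row is Gaussian with correlation matrix $\Gamma_n$. Let $u_n$ satisfy
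$$\nu_n:=n\PP(S\xi>u_n)\to\nu\in(0,\infty),$$
and let $N_n$ be the number of $i\le n$ with $S_iX_{n,i}>u_n$. We put $\kappa=p/(p+2)$ if \eqref{weib} holds, and $\kappa=1$ for every other law of $S$. The first application determines how much dependence a Poisson limit tolerates.

\begin{theo}\label{poi}
Fix $\epsilon\in(0,1)$, and for each $n$ take a layering of $\Gamma_n$ with $C=0$.

{\rm i)} Suppose that for all large $n$
\begin{equation}\label{cond}
t\le n^{1-\kappa\varrho_i(t)-\epsilon}\qquad\text{for all } i\le n,\ t\in\cT_i.
\end{equation}
Then $\dtv(N_n,\mathrm{Poisson}(\nu_n))\le n^{-\epsilon^2/4+o(1)}$. In particular $\PP(\max_{i\le n}S_iX_{n,i}\le u_n)\to e^{-\nu}$.

{\rm ii)} Suppose that $S$ has right endpoint $1$ or satisfies \eqref{weib}, and that the layerings are hierarchical. If for every large $n$ some $t\in\cT_1$ satisfies $t\ge n^{1-\kappa\varrho_1(t)+\epsilon}$, then $\PP(\max_{i\le n}S_iX_{n,i}\le u_n)\to1$.
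\end{theo}

\noindent{\bf Remark}: Let $S$ be as in ii). Let the $n$th row consist of independent blocks of size $m=n^{\delta+o(1)}$, $0<\delta<1$, with a fixed correlation $\rho\in(0,1]$ inside each block; here $n$ runs through a sequence with $m\mid n$. Take $P_t=\Id$ for $t<1-\rho$, and the block average for $1-\rho\le t<1-\rho+m\rho$. On the second interval $t\le m$ and $\varrho_i(t)=\rho-(t-1+\rho)/m$. So i) applies if $\delta<1-\kappa\rho$. If $\delta>1-\kappa\rho$, then ii) applies with $t=m/\ln n$.

By \eqref{level} below, the right side of \eqref{HWb} with $\Lambda_2=\Id$ is $n^{1+\delta-2(1+\rho)^{-\kappa}+o(1)}$. Hence for
$$2(1+\rho)^{-\kappa}-1<\delta<1-\kappa\rho$$
the bound of \cite{HW} grows like a power of $n$, while ours decays like a power of $n$. This interval is non-empty unless $\kappa=\rho=1$. Indeed $(1+\rho)^{-\kappa}\le1-\kappa\rho/(1+\rho)\le1-\kappa\rho/2$, where the first inequality is strict for $\kappa<1$ and the second for $\rho<1$. For bounded $S$ and $\rho=1/2$ the interval is $(1/3,1/2)$.

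\medskip
The second application concerns stationary sequences, for which \eqref{cond} can be read off the spectrum.

\begin{theo}\label{stat}
In each of the following cases $N_n$ converges in distribution to $\mathrm{Poisson}(\nu)$.

{\rm i)} The $n$th row is part of a stationary sequence with a bounded spectral density $f_n$, normalised so that $\int_{-\pi}^\pi f_n=2\pi$. For some $\epsilon\in(0,1)$, all large $n$ and all $t>0$ with $\operatorname{ess\,inf}f_n\le t<\operatorname{ess\,sup}f_n$,
$$\frac{\ln t}{\ln n}+\frac{\kappa}{2\pi}\int_{-\pi}^{\pi}(f_n(y)-t)_+\,dy\le1-\epsilon.$$

{\rm ii)} The law of $S$ satisfies \eqref{weib}, and $X_{n,i}=X_i$ is a stationary sequence. Its spectral measure $F$ satisfies $F(J)\le c|J|^\delta$ for all arcs $J$, with some $c>0$ and $\delta>p/(p+2)$.
\end{theo}

\noindent{\bf Remark}: The Poisson limit for Weibull-type scaling in \cite[Theorem 2.1]{HPW} assumes $\E(X_0X_k)\ln k\to0$. In ii) the correlations need not tend to $0$. For example, the middle-thirds Cantor measure on the circle has $\delta=\ln2/\ln3$, and $\E(X_0X_{3^k})$ is a non-zero constant. It is covered whenever $p\le3$.

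\section{Proofs}
We begin with the martingales attached to a layering $\cP$ of $\Lambda$. Let $b=\sup\{t:P_t\ne0\}$, with $\sup\emptyset=0$. Let $\vk W$ be a standard Brownian motion in $\mathbb R^n$, independent of $\vk Z(0)\sim N(0,C)$, and set
$$\vk Z(s)=\vk Z(0)+\int_0^sP_{b-y}^{1/2}\,d\vk W(y),\qquad 0\le s\le b.$$
Then $\vk Z(b)\sim N(0,\Lambda)$, and the process $Z_i$ has the law of $s\mapsto B_{\varrho_i(b-s)}$. The process
$$M_i(s)=Q_i(\varrho_i(b-s),Z_i(s))$$
is the conditional expectation of $q_i(Z_i(b))$ given the past, so it is a continuous martingale with values in $[0,1]$. If $\mu_i=0$ or $c_{ii}=1$, it is constant in time and we put $a_i=0$. Otherwise $\varrho_i(b-s)<1$ for $s<b$, and we put $a_i(s)=\partial_xQ_i(\varrho_i(b-s),Z_i(s))$. In all cases
\begin{equation}\label{cov}
dM_i=a_i\,dZ_i,\qquad d\langle M_i,M_j\rangle=(P_{b-s})_{ij}\,a_ia_j\,ds.
\end{equation}
The information accumulated by coordinate $i$ is (with $0/0=0$)
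$$\cE_i(s)=\int_0^s\II(b-y\in\cT_i)\frac{a_i(y)^2}{M_i(y)(1-M_i(y))}\,dy,$$
and $\cR_i=\E[M_i(b)\min(1,\cE_i(b))]$. For any stopping time $\zeta\le b$, Fubini's theorem and the martingale property give
\begin{equation}\label{proj}
\E[M_i(b)\cE_i(\zeta)]=\E\int_0^\zeta\II(b-s\in\cT_i)\frac{a_i^2}{1-M_i}\,ds.
\end{equation}

\begin{lem}\label{dec}
Let the $S_i$ be independent and let $\cP$ be a layering of $\Lambda$. Let $\vk X\sim N(0,\Lambda)$ and $\vk X'\sim N(0,\Lambda')$ be independent of $\vk S$, where $\Lambda'$ has unit diagonal and agrees with $C$ off the diagonal. Then $\dtv(N_{\vk X},N_{\vk X'})\le3\cR(\cP)$.
\end{lem}

\proofof{Lemma \ref{dec}}
Fix $f:\mathbb Z\to[0,1]$. For $\vk x\in[0,1]^n$ let $H(\vk x)=\E f(\Sigma)$, where $\Sigma=\chi_1+\dots+\chi_n$ and the $\chi_i$ are independent Bernoulli variables with means $x_i$. The polynomial $H$ is affine in each variable, and $|\partial_iH|\le1$. Given the Gaussian vector, the exceedances are independent. Moreover, $\vk X'$ is obtained in law by adding independent $N(0,1-c_{ii})$ variables to the $Z_i(0)$. Hence
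$$\E f(N_{\vk X})=\E H(\vk M(b)),\qquad \E f(N_{\vk X'})=\E H(\vk M(0)).$$

We stop each coordinate at its own time $\zeta_i=b\wedge\inf\{s:\cE_i(s)\ge1\}$, and write $\widetilde M_i(s)=M_i(s\wedge\zeta_i)$. By optional stopping,
$$\E|M_i(b)-\widetilde M_i(b)|\le\E[M_i(b)+M_i(\zeta_i);\zeta_i<b]=2\E[M_i(b);\zeta_i<b]\le2\cR_i.$$
Therefore
\begin{equation}\label{stop}
|\E H(\vk M(b))-\E H(\widetilde{\vk M}(b))|\le2\cR(\cP).
\end{equation}

If $0\preceq P\preceq\Id$ and $P_{ii}\in\{0,1\}$, then $P_{ij}=0$ for $j\ne i$. So with $\tilde a_i=a_i\II(s<\zeta_i,\ b-s\in\cT_i)$, It\^o's formula and \eqref{cov} give
\begin{equation}\label{ito}
\E H(\widetilde{\vk M}(b))-\E H(\vk M(0))=\frac12\,\E\int_0^b\sum_{i\ne j}(P_{b-s})_{ij}\,\tilde a_i\tilde a_j\,\partial_i\partial_jH(\widetilde{\vk M}(s))\,ds.
\end{equation}
To bound the integrand, fix $s<b$ and the sample point, and write $P=P_{b-s}$ and $\vk x=\widetilde{\vk M}(s)$. Put $\eta_i=\tilde a_i(1-\chi_i)/(1-x_i)$ if $\tilde a_i\neq0$, in which case $x_i<1$, and $\eta_i=0$ otherwise. Let $f_2(k)=f(k+2)-2f(k+1)+f(k)$, so that $|f_2|\le2$. With expectations over the $\chi$'s only, for $i\ne j$,
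$$\tilde a_i\tilde a_j\,\partial_i\partial_jH(\vk x)=\tilde a_i\tilde a_j\,\E f_2(\Sigma-\chi_i-\chi_j)=\E[f_2(\Sigma)\eta_i\eta_j].$$
Both $\vk\eta^\top P\vk\eta$ and $\sum_iP_{ii}\eta_i^2$ lie in $[0,|\vk\eta|^2]$, so their difference has modulus at most $|\vk\eta|^2$. Thus
$$\Big|\sum_{i\ne j}P_{ij}\tilde a_i\tilde a_j\,\partial_i\partial_jH(\vk x)\Big|\le2\,\E|\vk\eta|^2=2\sum_i\frac{\tilde a_i^2}{1-x_i}.$$
By \eqref{proj} and $\cE_i(\zeta_i)=\min(1,\cE_i(b))$, the modulus of \eqref{ito} is at most $\cR(\cP)$. Adding \eqref{stop} and taking the supremum over $f$ proves the lemma.\QED

\proofof{Theorem \ref{main}}
Apply Lemma \ref{dec} to both layerings, and let $\Lambda_1',\Lambda_2'$ be the resulting matrices. If they coincide, the bound in total variation follows. In general it remains to show that the difference $\Delta'$ formed with $\Lambda_1',\Lambda_2'$ satisfies $|\Delta'|\le\cB$. This is the classical argument, keeping track of signs.

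Condition on $\vk S$. The event in question becomes a rectangle with sides $(x_i,y_i]$, where $|x_i|,|y_i|\ge w/S_i$. For a non-singular Gaussian density, the derivative in the covariance entry $r$ with index $i<j$ equals the mixed derivative in the $i$th and $j$th variables \cite{Pl}. So the derivative of the probability of the rectangle in that entry is
$$g(y_i,y_j)+g(x_i,x_j)-g(x_i,y_j)-g(y_i,x_j),$$
where $g$ is the density integrated over the other sides. It is bounded by the bivariate density, so
$$0\le g(x,y)\le\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{x^2+y^2}{2(1+|r|)}\Big).$$
Two terms carry each sign. Hence the derivative has modulus at most
$$\frac1{\pi\sqrt{1-r^2}}\exp\Big(-\frac{w^2(S_i^{-2}+S_j^{-2})}{2(1+|r|)}\Big).$$
Integrating along the segment from $\Lambda_2'$ to $\Lambda_1'$ and averaging over $\vk S$ gives $|\Delta'|\le\cB$. Singular matrices are handled by passing to $(1-\epsilon)\Lambda_k'+\epsilon\,\Id$ and letting $\epsilon\downarrow0$.\QED

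\proofof{Theorem \ref{conv}}
The upper bounds follow from Lemma \ref{dec}, since $\Lambda'=\Id$. For the lower bound, write $\mu=\mu_1$ and $m_s=m(b-s)$, and call the blocks of $P_{b-s}$ the blocks at time $s$. They split as $s$ grows. Let $s^*=\sup\{s\in(0,b):m_s\ge2\}$, so that $\cE_i(b)=\cE_i(s^*)$.

Since $\vk Z(0)=0$, the vector $\vk Z(s)$ is constant on the blocks at time $s$, and so are $(M_l(s))_l$ and $(a_l(s))_l$. By \eqref{cov}, $d\langle M_i,M_j\rangle$ equals $a_i^2\,ds/m_s$ if $i,j$ share a block and vanishes otherwise. Let $U(s)=\prod_l(1-M_l(s))$. Every product of some of these factors is at least $U(s)$, so It\^o's formula gives
\begin{equation}\label{low}
\Delta=\E U(b)-U(0)\ge\frac12\sum_i\E\int_0^b\frac{m_s-1}{m_s}\,a_i^2U\,ds\ge\frac14\sum_i\E\int_0^{s^*}a_i^2U\,ds.
\end{equation}

Fix $i$. Let $s_l\in[0,b]$ be the supremum of the times at which $l$ shares a block with $i$. The Gaussian process $(Z_l(y\vee s_l)-Z_l(s_l))_{l}$, $y\le b$, has independent increments. It is uncorrelated with the whole path $Z_i$, hence independent of it. So, given $Z_i$, the processes $y\mapsto M_l(y\vee s_l)$ are martingales started at $M_i(s_l)$. Their covariations are non-decreasing, so any product of the factors $1-M_l(y\vee s_l)$ is a submartingale. We use this for the indices with $s_l<s$; for the other indices $M_l(s)=M_i(s)$. This yields
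\begin{equation}\label{spine}
\E[U(s)\mid Z_i]\ge\prod_l\big(1-M_i(s\wedge s_l)\big).
\end{equation}

Put $V(s)=\sum_lM_i(s\wedge s_l)$. Then $V(0)=\nu$, $dV=m_s\,dM_i$ and $V(s)\ge m_sM_i(s)$. Define
$$\zeta=s^*\wedge\inf\{s:\ V(s)=\nu+1\text{ or }M_i(s)=1/2\},\qquad D_i=\E\int_0^\zeta a_i^2\,ds.$$
Both $\zeta$ and $a_i$ are functions of the path $Z_i$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the right side of \eqref{spine} is at least $4^{-\nu-1}$ for $s\le\zeta$. By \eqref{low},
\begin{equation}\label{lowD}
\Delta\ge4^{-\nu-2}\sum_iD_i.
\end{equation}

It remains to bound $\cR_i$ by $D_i$. Optional stopping gives
$$\cR_i\le\E[M_i(b)\cE_i(\zeta)]+\E[M_i(\zeta);M_i(\zeta)=1/2]+\E[M_i(\zeta);V(\zeta)=\nu+1].$$
The first term is at most $2D_i$ by \eqref{proj}. As $\mu\le1/4$, the second is at most
$$8\,\E(M_i(\zeta)-\mu)^2=8\,\E\int_0^\zeta\frac{a_i^2}{m_s}\,ds\le4D_i.$$
By It\^o's formula the third is at most
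$$\E[M_i(\zeta)(V(\zeta)-\nu)^2]=\E\int_0^\zeta\big(m_sM_i+2(V-\nu)\big)a_i^2\,ds\le(\nu+3)D_i.$$
So $\cR_i\le(\nu+9)D_i$, and \eqref{lowD} completes the proof.\QED

The next lemma bounds the cost by the Gaussian norms $\|q\|_\sigma=(\E q(\xi)^\sigma)^{1/\sigma}$.

\begin{lem}\label{mom}
Fix a layering, an index $i$ and an integer $\ell\ge1$. There is a set $K$ of at most $\ell$ points in the closure of $\cT_i$, not depending on $q_i$, such that for all $\theta\in(0,1]$
$$\cR_i\le\frac6\theta\sum_{t\in K}\Big(\frac{\ell t}{1-c_{ii}}\Big)^\theta\|q_i\|_{1+\theta(\varrho_i(t)+1/\ell)}^{1+\theta}.$$
\end{lem}

\proofof{Lemma \ref{mom}}
We drop the index $i$ and write $c=c_{ii}$. We may assume that $\mu>0$ and that the interval $\cT$ has positive length. Then $\varrho$ is a decreasing bijection from $[0,\sup\cT]$ onto $[c,1]$. Let $t(r)$ be its inverse, and let $m(r)=1/(P_{t(r)})_{ii}$ for $c<r<1$. The function $m$ is non-increasing, $m\ge1$, and $dt=-m\,dr$. So the integral in \eqref{cost} equals
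$$\int_c^{r^*}m(r)\cI(r,B_r)\,dr,\qquad r^*=\varrho(\inf\cT).$$
Cut $[c,1]$ into $\ell$ intervals $[r_0,r_1]$ of equal length and keep those with $r_0<r^*$. Let $K$ consist of the corresponding points $t(r_0)$. The mean $\bar m$ of $m$ over such an interval satisfies $1\le\bar m\le\ell\,t(r_0)/(1-c)$. Put $M_r=Q(r,B_r)$. Nelson's hypercontractive inequality \cite{Ne} states that $\E M_r^{1+\theta}\le\|q\|_{1+\theta r}^{1+\theta}$. Since $r_1\le r_0+1/\ell$ and $\min(1,\cdot)$ is subadditive, it suffices to prove
\begin{equation}\label{one}
\E\Big[M_1\min\Big(1,\int_{r_0}^{r_1}m(r)\cI(r,B_r)\,dr\Big)\Big]\le\frac6\theta\,\bar m^\theta\,\E M_{r_1}^{1+\theta}.
\end{equation}

Let $g(r)=\E[M_r^{\theta-1}(\partial_xQ(r,B_r))^2]$. The function $x^{\theta-1}y^2$ is convex on $x>0$: its Hessian has non-negative diagonal and determinant $2\theta(1-\theta)x^{2\theta-4}y^2$. The pair $(Q,\partial_xQ)(r,B_r)$, $r<1$, is a martingale, so $g$ is non-decreasing. Chebyshev's inequality for oppositely ordered functions, followed by It\^o's formula for $M^{1+\theta}$, gives
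\begin{equation}\label{cheb}
\int_{r_0}^{r_1}mg\,dr\le\bar m\int_{r_0}^{r_1}g\,dr\le\frac{2\bar m}{\theta}\,\E M_{r_1}^{1+\theta}.
\end{equation}

Let $\zeta=\inf\{r\ge0:M_r\ge1/(2\bar m)\}$. The event $\{\zeta\le r_1\}$ contributes to the left side of \eqref{one} at most
$$\E[M_\zeta;\zeta\le r_1]\le(2\bar m)^\theta\,\E M_{\zeta\wedge r_1}^{1+\theta}\le(2\bar m)^\theta\,\E M_{r_1}^{1+\theta}.$$
By the martingale property and \eqref{cheb}, its complement contributes at most
$$\int_{r_0}^{r_1}m(r)\,\E\Big[\frac{(\partial_xQ(r,B_r))^2}{1-M_r};\ M_r<\frac1{2\bar m}\Big]dr
\le2(2\bar m)^{\theta-1}\int_{r_0}^{r_1}mg\,dr\le\frac2\theta(2\bar m)^\theta\,\E M_{r_1}^{1+\theta}.$$
Since $2^\theta(1+2/\theta)\le6/\theta$, this proves \eqref{one}.\QED

\proofof{Corollary \ref{explicit}}
The constants $\cQ,\gamma$ may change from line to line. We first show that under \eqref{weib}, for $\sigma\in[1,3]$ and $y\ge1/2$,
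\begin{equation}\label{lap}
\int_0^\infty(1+x)\,\PP(S\ge y/x)^\sigma e^{-x^2/2}\,dx\le\cQ(1+y)^\gamma\exp(-\sigma^{1-\kappa}Ty^{2\kappa}).
\end{equation}
Use the bound $\PP(S\ge z)\le\cQ(1+z)^{|\alpha|}e^{-Lz^p}$, $z\ge0$, and substitute $x=y^\kappa z$. The exponent becomes $-y^{2\kappa}\psi(z)$, where $\psi(z)=\sigma Lz^{-p}+z^2/2$ has minimum $\psi_0=\sigma^{1-\kappa}T$. We have $y^{2\kappa}\psi\ge y^{2\kappa}\psi_0+(\psi-\psi_0)/4$. Every power of $z$ and of $1/z$ is integrable against $e^{-\psi/4}$, uniformly in $\sigma$. This gives \eqref{lap}.

Take $\ell=\lceil w^{2\kappa}\rceil$, with $\kappa=1$ in case (A). Let $r\in[0,2]$ and $\sigma=1+\theta r$. In case (B) we have $q_i(x)\le\PP(S\ge w/|x|)$, so \eqref{lap} gives
\begin{equation}\label{norm}
\|q_i\|_\sigma^{1+\theta}\le\cQ w^\gamma e^{-h_\theta(r)}.
\end{equation}

In cases (A) and (B$^*$) we apply Theorem \ref{main} and Lemma \ref{mom} conditionally on $\vk S$. The conditional sum over pairs has expectation $\cB$, and the sets $K$ do not depend on $\vk S$. Now $q_i(x)\le\II(|x|\ge w/S_i)$, and $\PP(|\xi|\ge z)\le e^{-z^2/2}$. Hence
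$$\|q_i\|_\sigma^{1+\theta}\le\exp\Big(-\frac{y^2}{2S_i^2}\Big),\qquad y=w\sqrt{\frac{1+\theta}{\sigma}}\ge\frac12.$$
In case (A) this is at most $e^{-h_\theta(r)}$. In case (B$^*$) its expectation is $\int_0^\infty\PP(S\ge y/x)xe^{-x^2/2}dx$, to which \eqref{lap} applies with exponent $1$. So in both cases \eqref{norm} holds after averaging over $\vk S$.

Finally take $r=\varrho_i(t)+1/\ell$. Since $|h_\theta'|\le\cQ w^{2\kappa}$ on $[0,2]$, we have $h_\theta(r)\ge h_\theta(\varrho_i(t))-\cQ$. Inserting \eqref{norm} in Lemma \ref{mom} and absorbing $\ell^{1+\theta}$ into $\cQ w^\gamma$ proves \eqref{expl}.\QED

\proofof{Theorem \ref{poi}}
Here $q(x)=\PP(Sx>u_n)$, $\mu=\nu_n/n$ and $u_n\to\infty$. We first note that
\begin{equation}\label{level}
Tu_n^{2\kappa}\sim\ln n\ \text{ under \eqref{weib}},\qquad u_n^2/2\sim\ln n\ \text{ if $S$ has right endpoint }1.
\end{equation}
The required upper bounds on $\mu$ are \eqref{lap} and $\mu\le\PP(\xi>u_n)$. The lower bounds follow from $\mu\ge\PP(S>u_n/x)\PP(\xi>x)$. In the first case take $x=(Lpu_n^p)^{1/(p+2)}$. In the second take $x=u_n/z$ with $z<1$ arbitrarily close to $1$. In both parts of the proof we put $\theta=\epsilon/2$.

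i) Uniformly in $\sigma\in[1,3]$ we have $\|q\|_\sigma\le n^{-\sigma^{-\kappa}+o(1)}$. For $\kappa=1$ this follows from $q^\sigma\le q$, and under \eqref{weib} from \eqref{lap} and \eqref{level}. For $r\in[0,1]$,
$$(1+\theta)(1+\theta r)^{-\kappa}\ge(1+\theta)(1-\kappa\theta r)\ge1+\theta(1-\kappa r)-\theta^2.$$
Lemma \ref{mom} with $\ell=\lceil\ln n\rceil$ and \eqref{cond} now give $\cR_i\le n^{-1-\theta\epsilon+\theta^2+o(1)}$, uniformly in $i$. By Lemma \ref{dec}, the law of $N_n$ is within $n^{-\epsilon^2/4+o(1)}$ in total variation of the binomial law with parameters $n$ and $\mu$. That law is within $n\mu^2=O(1/n)$ of $\mathrm{Poisson}(\nu_n)$.

ii) Let $\beta=\sqrt{2\kappa\ln n}$. We claim that, uniformly in $x$,
\begin{equation}\label{tan}
q(x)\le n^{-1-\kappa+o(1)}e^{\beta x}.
\end{equation}
If $S\le1$, then $q(x)\le e^{\beta(x-u_n)}$ and \eqref{level} applies. Under \eqref{weib}, $q$ vanishes for $x\le0$, and $q(x)\le\cQ\exp(-L'(u_n/x)^p)$ for $x>0$ and any fixed $L'\in(0,L)$. The minimum of $L'(u_n/x)^p+\beta x$ over $x>0$ is
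$$(1+1/p)\,\beta\,(L'pu_n^p/\beta)^{1/(p+1)}.$$
By \eqref{level} we have $Lpu_n^p\sim\beta^{p+2}$, and also $(1+1/p)\beta^2=(1+\kappa)\ln n$. Letting $L'\uparrow L$ gives \eqref{tan}.

Let $t$ be as in the statement, $r=\varrho_1(t)$ and $m=m(t)$. Then $m\ge t$, because $t/m\le\int_0^t(P_s)_{11}ds\le1$. By \eqref{tan}, $M_r=Q(r,B_r)\le n^{-1-\kappa r+o(1)}e^{\beta B_r}$, so that
$$\E M_r^{1-\theta}\le n^{-(1-\theta)(1+\theta\kappa r)+o(1)}.$$
The vector $\vk Z(b-t)$ is constant on each of the $n/m$ blocks of $P_t$. Conditioning on it and using a union bound inside each block, we obtain
$$\PP(N_n>0)\le\frac nm\,\E\min(1,mM_r)\le nm^{-\theta}\,\E M_r^{1-\theta}\le n^{-\theta\epsilon+\theta^2\kappa r+o(1)}\le n^{-\epsilon^2/4+o(1)}.$$
The right side tends to $0$, as required.\QED

\proofof{Theorem \ref{stat}}
i) Take $C=0$ and
$$(P_t)_{jk}=\frac1{2\pi}\int_{-\pi}^\pi\cos((j-k)y)\,\II(f_n(y)>t)\,dy.$$
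By Parseval's identity this is a layering of $\Gamma_n$. It has $\varrho_j(t)=\frac1{2\pi}\int_{-\pi}^\pi(f_n-t)_+\,dy$ and $\cT_j\subset[\operatorname{ess\,inf}f_n,\operatorname{ess\,sup}f_n)$. So \eqref{cond} holds and Theorem \ref{poi} applies.

ii) For $\vk x\in\mathbb R^n$ let $g(y)=\sum_{k=1}^nx_ke^{\mathrm iky}$, so that $\vk x^\top\Gamma_n\vk x=\int|g|^2dF$. Cut the circle into $n$ equal arcs $J$. On each of them
$$\sup_J|g|^2\le\frac n{2\pi}\int_J|g|^2\,dy+2\int_J|gg'|\,dy.$$
By the Cauchy--Schwarz inequality and Parseval's identity, these suprema sum to at most $(1+4\pi)n|\vk x|^2$. Hence the largest eigenvalue of $\Gamma_n$ is $O(n^{1-\delta})$. Since $\varrho_i\le1$, the spectral layering satisfies \eqref{cond} for any $\epsilon\in(0,\delta-\kappa)$, and Theorem \ref{poi} applies again.\QED

\end{document}
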